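# The Best Linear Ambidextrous Bound for Triangles Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic cardinality estimation bounds the size of a join using statistics of its inputs. Lin and Wang's *ambidextrous* bounds use the bi-degree sequence, which records the degrees at both ends of every edge. We ask how far this statistic can be pushed for the triangle query on a simple undirected graph. Call a bound *linear* if it sums a function of the two degrees over all edges.

We give a linear program that is within a factor of 4 of the best linear bound on every graph. We then show that no algorithm computes the best linear bound to arbitrary precision. It is also undecidable whether a rational combination of a fixed finite set of Lin and Wang's bivariate moments, with signs allowed, bounds the number of triangles. For ordinary degree sequences both questions are trivial. Finally, under the exponential time hypothesis, every polynomial-time pessimistic estimator that reads only the bi-degree sequence, linear or not, sometimes exceeds the best bound that the sequence supports by an almost polynomial factor.

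## 1 Introduction

A query optimizer chooses among execution plans by estimating the sizes of intermediate joins. An underestimate can make a very expensive plan look cheap, so there is value in estimates that are guaranteed upper bounds. These are called *pessimistic*, and they have improved steadily as richer statistics have been brought in.

The triangle query shows this progress well. Throughout the paper, a *graph* is a finite, symmetric, irreflexive relation $R$, and

$$\#_\Delta(R) := |R(A,B)\land R(B,C)\land R(C,A)|$$

is six times its number of triangles. Atserias, Grohe, and Marx [3] use the size of the table, and Abo Khamis, Ngo, and Suciu [2] add the maximum degree:

$$\#_\Delta\le |R|^{3/2},\qquad \#_\Delta\le |R|\cdot\max_a\deg(a).$$

Abo Khamis, Nakos, Olteanu, and Suciu [1] allow every norm of the degree sequence. Their *dexterous* bounds, implemented in LpBound [22], include

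$$\#_\Delta\le\sum_a\deg(a)^2. \tag{1}$$

Deeds et al. [9] use entire degree sequences for Berge-acyclic queries.

Lin and Wang [16] move from vertices to edges. They introduce the *bi-degree sequence* $\{(\deg(a),\deg(b))\}_{(a,b)\in R}$ and its *bivariate moments*

$${}_p\|R\|_q:=\sum_{(a,b)\in R}\deg(a)^{p-1}\deg(b)^{q-1}.$$

At integer parameters the old statistics count claws, and these count claw pairs. One of the resulting *ambidextrous* bounds reads, in our setting,

$$\#_\Delta\le{}_{4/3}\|R\|_{5/3}. \tag{2}$$

Lin and Wang give a Venn-diagram criterion that certifies such triangle bounds, and they show that choosing the best member of their family is a convex problem. Later work adds caterpillar counts [17] and correlations across relations [19].

### 1.1 The family of linear bounds

The right-hand sides of (1) and (2) have the same shape. Write the bi-degree sequence as a *table* $J_R$, where $J_R(x,y)$ counts the pairs $(a,b)\in R$ with degrees $(x,y)$. Both bounds then say

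$$\#_\Delta(R)\le\langle f,J_R\rangle:=\sum_{(a,b)\in R}f(\deg(a),\deg(b)). \tag{3}$$

We call (3) a *linear ambidextrous bound*, and we call $f$ *valid* if (3) holds for all graphs. Polynomials $f$ correspond to linear combinations of bivariate moments.

This family contains bounds better than (2). An edge with degrees $(x,y)$ lies in at most $\min(x,y)-1$ triangles, so $f=\min(x,y)-1$ is valid. The observation goes back at least to Chiba and Nishizeki [6], and Serrano and Boguñá [20] use it to limit clustering in networks. One would therefore like a validity criterion for all of (3), and a way to find its best member.

Some obstacles are known for related questions. In network science $J_R$ is called the joint degree matrix, and there are heuristics for realizing it with prescribed clustering [12]. Devanny, Eppstein, and Tillman [10] show that realizing it with a prescribed number of triangles is NP-hard.

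Inequalities between homomorphism counts are undecidable in general, by Ioannidis and Ramakrishnan [14] and Hatami and Norin [13]. Recent preprints extend this to bag containment of conjunctive queries [15, 23]. For bounded-degree graphs, Csóka [8] uses Wang tiles to prove undecidability for neighborhood statistics. Bowen, Chapman, Lubotzky, and Vidick [4, 5] show that the optimum of a local test cannot even be approximated. These undecidability proofs design their own patterns. In (3) the patterns are prescribed, and the only one with a cycle is the triangle.

### 1.2 Our contributions

Our main contribution is that triangles and bi-degree sequences already suffice to simulate computation. There is a constant $K$ such that the validity of

$$\#_\Delta\le\sum_{p,q=1}^{K}c_{pq}\cdot{}_p\|R\|_q \tag{4}$$

is undecidable, where the input consists of rational coefficients $c_{pq}$ of either sign (Theorem 7). So no effective proof system, whether based on entropy, sums of squares, or anything else, certifies exactly the valid bounds of this form.

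Optimization fails too. Let $\tau(J)$ be the value of the best valid linear bound on the table $J$. No algorithm computes $\tau(J)$ to arbitrary precision (Theorem 8). This step uses [4, 5], while Theorem 7 needs only the halting problem.

The obstruction concerns a constant factor. We give a polynomial-size linear program $\operatorname{lp}$, never worse than (1) or (2), with

$$\operatorname{lp}(J)/4\le\tau(J)\le\operatorname{lp}(J) \tag{5}$$

(Theorem 4). Hence no linear bound improves on it by more than a factor of 4.

Nonlinear bounds can gain more, but the gain is hard to detect. Let $\operatorname{opt}(J)$ be the largest $\#_\Delta$ of a graph with table exactly $J$. Under the exponential time hypothesis, no polynomial-time algorithm can tell whether $\operatorname{opt}(J_R)$ is within a factor of 3 of $\operatorname{lp}(J_R)$ or is smaller by a factor of $|R|^{1/(\log\log|R|)^{c}}$, for some constant $c$ (Theorem 10).

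Section 2 sets up linear bounds and proves (5). Section 3 proves the undecidability results. Section 4 treats nonlinear bounds.

## 2 The Linear Framework

We first dispose of the dexterous case. We then describe the best linear bound by an extremal problem and approximate it.

### 2.1 Claws are easy

The following is folklore.

**Proposition 1 (dexterous criterion).** *A function $f(x,y)=g(x)$ is valid if and only if $g(d)\ge d-1$ for all integers $d\ge1$.*

*Proof.* Each $(a,b)\in R$ extends to at most $\deg(a)-1$ rows of the join. The clique on $d+1$ vertices attains this. ∎

### 2.2 The best linear bound

From now on, a *table* is any symmetric, finitely supported, nonnegative rational function on pairs of positive integers. Some multiple of every table is $J_R$ for a disjoint union $R$ of complete bipartite graphs. Define

$$\tau(J):=\sup\{\#_\Delta(R)/k : J_R=kJ,\ k>0\}.$$

Disjoint unions show that $\tau$ is homogeneous and superadditive, and therefore monotone and concave. For the table of a graph, $\tau(J)=\lim_{k\to\infty}\operatorname{opt}(kJ)/k$. Proposition 3 below shows that this agrees with the definition in the introduction.

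We will twice use a simple estimate. If $R_0$ is a subgraph of $R$, then counting the rows that use a pair outside $R_0$ gives

$$\#_\Delta(R)\le\#_\Delta(R_0)+3\sum_{(a,b)\in R\setminus R_0}\deg_R(a). \tag{6}$$

We also need to merge vertices without creating loops or parallel edges. A standard cyclic lift does this.

**Lemma 2 (gluing).** *Partition the vertices of a graph $F$ into bins, and call the total degree of a bin its load. Let $J(x,y)$ count the pairs in $F$ whose bins have loads $(x,y)$. Then for some $N\ge1$ there is a graph $R$ with $J_R=NJ$ and $\#_\Delta(R)\ge N\#_\Delta(F)$.*

*Proof.* Let $v_1,\dots,v_n$ be the vertices of $F$, and let $N=2^{n+2}$. For each $j\in\mathbb Z_N$, place a copy of $F$ by sending $v_i$ to the pair (bin of $v_i$, $j+2^i$). Let $R$ be the union of the copies.

The differences $2^i-2^{i'}$ with $i\ne i'$ are distinct and nonzero modulo $N$. So each copy is injective and the copies share no edges. Each vertex of $R$ receives one copy of every member of its bin, so its degree is the load. ∎

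**Proposition 3 (duality).** *For every nonzero table $J$, $\tau(J)$ is the minimum of $\langle f,J\rangle$ over all valid real-valued $f$.*

*Proof.* Every valid $f$ has $\langle f,J\rangle\ge\tau(J)$ by definition.

Conversely, let $\mathcal L$ be the support of $J$. Then $J$ is interior to the cone of tables supported on $\mathcal L$. Concavity and homogeneity give a symmetric $f$ on $\mathcal L$ such that $\langle f,\cdot\rangle\ge\tau$ on this cone, with equality at $J$. Let $M=\max_{\mathcal L}f\ge0$, and set $f(x,y)=3x+2M$ outside $\mathcal L$.

Given a graph $R$, let $R_0$ consist of the pairs whose degrees lie in $\mathcal L$. Let $J_0$ be the restriction of $J_R$ to $\mathcal L$, and let $I=|R\setminus R_0|$. By (6), it suffices to show

$$\#_\Delta(R_0)\le\langle f,J_0\rangle+2MI.$$

Make each non-isolated vertex of $R_0$ a bin. If its degree in $R$ is $x$, restore its load to $x$ by adding isolated edges with one end in the bin. Group the other ends into new bins of load $y$, where $y=y(x)$ satisfies $(x,y)\in\mathcal L$. Divisibility is arranged by first replacing $R$ with disjoint copies.

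At most $I$ edges are added. Lemma 2 produces a graph whose table is supported on $\mathcal L$, and applying $f$ to that graph gives the required inequality. ∎

### 2.3 How to get within a factor of four?

Let $\operatorname{lp}(J)$ be the maximum of $\sum_{x,y,z}t(x,y,z)$ over nonnegative functions $t$, symmetric in their three arguments, subject to

$$\sum_z t(x,y,z)\le(\min(x,y)-1)\,J(x,y)\quad\text{for all }x,y. \tag{7}$$

The number of variables is at most cubic in the number of distinct degrees. Summing (7) shows that $\operatorname{lp}(J_R)$ is at most the right-hand sides of (1) and (2).

**Theorem 4 (factor four).** *Inequality (5) holds for every table $J$.*

*Proof.* In any graph, the numbers of rows of the join with degrees $(x,y,z)$ satisfy (7). Since $\operatorname{lp}$ is homogeneous, $\tau\le\operatorname{lp}$.

For the other direction, let $t$ be a rational optimum. Scale $J$ and $t$ by a sufficiently divisible integer. For $2\le x\le y\le z$, a *piece* is a complete tripartite graph whose parts have labels $x,y,z$ and respective sizes

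$$\lfloor y/2\rfloor,\quad\lfloor x/2\rfloor,\quad\lfloor x/2\rfloor.$$

Every vertex of a piece has degree at most its label. Every edge with labels $i,j$ lies in at least $(\min(i,j)-1)/2$ triangles.

Take disjoint pieces so that exactly $t(x,y,z)/4$ ordered triangles have labels $(x,y,z)$. By (7), at most $J(x,y)/2$ ordered adjacent pairs have labels $(x,y)$. So the vertices labeled $x$ have total degree at most $xn_x/2$, where $n_x:=\sum_yJ(x,y)/x$.

Put these vertices in separate bins, and merge two bins whenever their total load is at most $x$. If $r\ge2$ bins remain, their total load exceeds $rx/2$. Hence at most $n_x$ bins remain. Add empty bins to make exactly $n_x$.

Now add labeled isolated edges until the pairs with labels $(x,y)$ number exactly $J(x,y)$. The total degree of label $x$ becomes $xn_x$. The new vertices have degree one, so they can fill every bin of label $x$ to load exactly $x$. Lemma 2 gives $\tau(J)\ge\operatorname{lp}(J)/4$. ∎

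The gain over the bounds of [16] can be polynomial. A star with $n$ leaves has $\operatorname{lp}=0$. Its moments are $n^p+n^q$, which for $p+q\ge1$ dominate those of a clique on $\lfloor\sqrt n\rfloor$ vertices. So every bound that is nondecreasing in these moments is $\Omega(n^{3/2})$ on the star.

## 3 Our Undecidability Results

In this section we compile tiling problems into linear bounds. We then apply the compiler to Turing machines and to subgroup tests.

### 3.1 Tile systems

A *tile system* has a finite bipartite *base graph* $Y$ without isolated vertices, whose sides we call left and right. Each vertex $y$ has a finite set of *tiles*. A tile at $y$ consists of a coloring of the edges at $y$ and a list of some 4-cycles of $Y$ through $y$.

A *tiling* is a graph $X$ with a homomorphism to $Y$, in which each vertex over $y$ carries a tile at $y$, such that the following hold.

- **(T1)** Each vertex has at most one neighbor over each vertex of $Y$.
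- **(T2)** Adjacent vertices give the same color to the base edge under them.
- **(T3)** If the tile on $v_0$ lists the cycle $y_0y_1y_2y_3$, and $v_0v_1v_2v_3$ is a path with each $v_i$ over $y_i$, then $v_3$ is adjacent to $v_0$. This applies to both orientations of the cycle.

A *gap* is a pair $(v,z)$ such that $v$ lies over a neighbor of $z$ but has no neighbor over $z$. Let $\gamma(X)$ be the number of gaps. A tiling is *perfect* if it has no gaps and, in (T3), the tiles on $v_1,v_2,v_3$ always list the cycle too. If each tile $t$ has a *reward* $\rho(t)$, then $\rho(X)$ is the sum of the rewards over the vertices of $X$.

We represent tiles by *gadgets*. Each gadget $g$ has a *site* $H_g\subseteq V(Y)$.

- Each edge $yz$ and each color give an *edge gadget* with site $\{y,z\}$.
- Each 4-cycle gives a *face gadget* whose site is its vertex set.
- Each tile at $y$ gives a *tile gadget* with site $\{y\}$.

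Let $\ell_g$ and $r_g$ count the left and right vertices of $H_g$. A tile *uses* its own gadget, the edge gadgets of its coloring, and the face gadgets of its list.

The usual digit encoding for subset sum lets one number describe all tiles at a vertex.

**Lemma 5 (knapsack).** *One can compute positive integers $w_g$ and $W_y$ with two properties. First, the numbers $w_g$ and $2W_y$ are all distinct. Second, for each $y$, the nonnegative integer solutions of*

$$\sum_{g:\,y\in H_g}n_gw_g=W_y \tag{8}$$

*are exactly the indicator vectors of the sets of gadgets used by the tiles at $y$.*

*Proof.* Number the edge and face gadgets $1,\dots,m$. Put $Q=m+1$ and $w_i=2(Q^{m+1}+Q^i)$. Suppose $\sum_i n_iw_i=\sum_{i\in P}w_i$ for a set $P$. The right-hand side is less than $2(m+1)Q^{m+1}$, so $\sum_i n_i\le m$. Halving and comparing digits in base $Q$ shows that $(n_i)$ is the indicator of $P$.

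Let $\Sigma=w_1+\dots+w_m$, and put $W_y=3j\Sigma+1$ for the $j$th vertex $y$. Give the gadget of a tile at $y$ the weight $W_y$ minus the weights of the other gadgets that the tile uses. This weight is odd, lies in $[W_y-\Sigma,W_y]$, and exceeds $W_y/2$.

Distinctness follows from parity, these ranges, and the first paragraph. A solution of (8) contains a tile gadget by parity, and only one by size. The first paragraph then determines the rest of the solution. ∎

### 3.2 Proof that triangles can check tilings

**Theorem 6 (main).** *From a tile system one can compute an integer $D$ and a symmetric set $\mathcal L\subseteq\{1,\dots,D\}^2$ with the following property. Given rational rewards $\rho$ and a positive integer $C\ge\max_t|\rho(t)|$, one can compute a rational $\delta>0$ and a rational polynomial $f$, of degree at most $2|\mathcal L|+2D$ in each variable, such that:*

*(a) If $\rho(X)\le C\gamma(X)$ for every tiling $X$, then $f$ is valid.*

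*(b) For every perfect tiling $X$, there is a graph $R$ with table supported on $\mathcal L$, with $|R|\le D(D+1)|V(X)|$, and with*

$$\#_\Delta(R)=\langle f,J_R\rangle+\delta\rho(X).$$

*Construction.* Multiply all numbers in Lemma 5 by $L:=6|V(Y)|$. In an arbitrary graph $R$, we assign roles to vertices by degree.

- A *hub of class $y$* is a vertex of degree $2W_y+\deg_Y(y)$.
- An *inner vertex of class $g^\pm$* is a vertex of degree $w_g\pm1+\ell_g+r_g$.

Each of these degrees exceeds its multiple of $L$, namely $2W_y$ or $w_g$, by an amount in $[0,L)$. So they are all distinct. Let $D$ be the largest.

Three kinds of edges are *legal*:

- edges between hubs whose classes are adjacent in $Y$;
- edges between the classes $g^+$ and $g^-$;
- edges between the class $g^\pm$ and a hub whose class is in $H_g$.

Let $\mathcal L$ be the set of their degree pairs, and let $R_0$ be the subgraph of legal edges.

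Let $u$ be an inner vertex of gadget $g$, with degree $d$ in $R$. Suppose it has $\ell$ left and $r$ right hub neighbors in $R_0$. Define

$$\phi(u):=(d-2\ell_g)\ell+(d-2r_g)r+\ell_g^2+r_g^2.$$

For a hub $v$ of class $y$, let $e(v)$ be its number of hub neighbors in $R_0$ minus $\deg_Y(y)$. For a tile $t$ with tile gadget $g$, let $N_t$ be the number of legal edges between hubs and inner vertices of $g$, divided by $2w_g$.

With $\varepsilon:=1/(D(D+1))$ and $\delta:=\varepsilon/(2CD)$, put

$$\Psi(R):=3\sum_u\phi(u)+\varepsilon\sum_v e(v)+4\sum_{(a,b)\in R\setminus R_0}\deg(a)-\delta\sum_t\rho(t)N_t. \tag{9}$$

The number of vertices of degree $d$ is $\sum_yJ_R(d,y)/d$, so every term of (9) is linear in $J_R$. Thus $\Psi(R)=\langle f_0,J_R\rangle$ for a computable rational function $f_0$ on degree pairs. Moreover $f_0(x,y)\le C_0x$ for a computable integer $C_0\ge0$.

Let $P$ be the polynomial of degree less than $D$ in each variable that agrees with $f_0$ on $\{1,\dots,D\}^2$. Set

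$$f:=P+(P^2+1+C_0x)\prod_{(i,j)\in\mathcal L}\bigl((x-i)^2+(y-j)^2\bigr).$$

Then $f=f_0$ on $\mathcal L$. At every other pair of positive integers the product is at least 1, so $f\ge C_0x\ge f_0$. It therefore suffices to prove (a) and (b) for $\Psi$.

*Proof of (a).* We extract a tiling from an arbitrary graph $R$ and charge its gaps to the slack in (9).

**Step 1 (inner vertices).** In $R_0$, the hubs span a bipartite graph, and so do the inner vertices. Hence every triangle of $R_0$ has one or two hubs. Let $\alpha(u)$ and $\beta(u)$ count the triangles of these two kinds through an inner vertex $u$. Then

$$\#_\Delta(R_0)=3\sum_u\bigl(\alpha(u)+2\beta(u)\bigr).$$

Expanding the squares shows that the slack $\sigma(u):=\phi(u)-\alpha(u)-2\beta(u)$ equals

$$(\ell-\ell_g)^2+(r-r_g)^2+\bigl[(d-\ell-r)(\ell+r)-\alpha(u)\bigr]+2\bigl[\ell r-\beta(u)\bigr].$$

All four terms are nonnegative integers. Call $u$ *tight* if $\sigma(u)=0$. Since $\ell_g+r_g>0$, a vertex of class $g^\pm$ is tight exactly when the following hold in $R_0$:

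- it has $\ell_g$ left hubs, $r_g$ right hubs, and $w_g\pm1$ inner neighbors;
- each of its inner neighbors is adjacent to each of its hubs;
- each of its left hubs is adjacent to each of its right hubs.

**Step 2 (hubs).** Call a hub *clean* if its edges are all legal and its inner neighbors are all tight. Let $v$ be a clean hub of class $y$, and let $A^\pm$ be its set of neighbors in class $g^\pm$.

By tightness, the inner neighbors of a vertex of $A^+$ all lie in $A^-$, and conversely. Counting edges gives

$$(w_g+1)|A^+|=(w_g-1)|A^-|.$$

Since $w_g$ is even, $w_g+1$ and $w_g-1$ are coprime. So $|A^+|+|A^-|=2n_gw_g$ for an integer $n_g\ge0$. The degree of $v$ now gives

$$e(v)+2\sum_{g:\,y\in H_g}n_gw_g=2W_y.$$

Thus $L$ divides $e(v)$. As $e(v)\ge-\deg_Y(y)>-L$, we get $e(v)\ge0$.

Call $v$ *good* if it is clean and $e(v)=0$. By Lemma 5, the gadgets adjacent to a good hub are exactly those used by one tile. We place that tile on the hub.

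**Step 3 (the tiling).** Let $X$ be the subgraph of $R_0$ induced by the good hubs. Take a good hub $v$ of class $y$. For each edge $yz$ of $Y$, it has a tight neighbor $u$ in an edge gadget on $yz$. The other hub of $u$ has class $z$ and is adjacent to $v$. Since $e(v)=0$, the hub $v$ has exactly one neighbor in each adjacent class. This gives (T1).

If that neighbor of class $z$ is good, then its tile also uses the gadget of $u$. This gives (T2).

For (T3), let $v_0v_1v_2v_3$ be a path in $X$ over a cycle $y_0y_1y_2y_3$ listed at $v_0$. Take a neighbor $u$ of $v_0$ in the corresponding face gadget. Two hubs of $u$ have classes in $\{y_1,y_3\}$ and are adjacent to $v_0$. They must be $v_1$ and a hub $v_3'$ of class $y_3$.

The fourth hub of $u$ has class $y_0$ or $y_2$, differs from $v_0$, and is adjacent to $v_1$ and $v_3'$. Since $v_1$ is good, this hub is $v_2$. Since $v_2$ is good, $v_3'=v_3$. Hence $v_3$ is adjacent to $v_0$, and $X$ is a tiling.

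**Step 4 (accounting).** Let $b$ count the hubs that are not good, let $U$ count those that are not clean, and let $I=|R\setminus R_0|$. Then

$$U\le I+D\sum_u\sigma(u).$$

An unclean hub has $e(v)\ge-D$, and a clean hub that is not good has $e(v)\ge1$. Therefore

$$\varepsilon\sum_ve(v)\ge\varepsilon b-\varepsilon(D+1)U\ge\varepsilon b-I-\sum_u\sigma(u).$$

Together with (6) and Step 1, this shows that the first three terms of (9) sum to at least $\#_\Delta(R)+\varepsilon b$.

Every gap of $X$ comes from an edge to a hub that is not good, so $\gamma(X)\le Db$. A good hub contributes 1 to $N_t$ for its own tile and 0 for the other tiles. Any other hub contributes at most $D$ to $\sum_tN_t$. The hypothesis of (a) now gives

$$\delta\sum_t\rho(t)N_t\le\delta\bigl(\rho(X)+CDb\bigr)\le2\delta CDb=\varepsilon b.$$

So $\Psi(R)\ge\#_\Delta(R)$. ∎

*Proof of (b).* Start with the graph $X$. Each vertex, each edge, and each 4-cycle arising in (T3) corresponds to a gadget $g$. For each of them, add a new copy of $K_{w_g-1,w_g+1}$ and join it completely to those one, two, or four vertices. Call the result $R$.

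Because $X$ is perfect, every vertex of $X$ meets one copy of each gadget that its tile uses, and no other. By (8), it has the degree of a hub of its class. The new vertices have the inner degrees. All edges are legal, all inner vertices are tight, every $e(v)$ is zero, and $N_t$ counts the vertices carrying $t$. Hence

$$\Psi(R)=\#_\Delta(R)-\delta\rho(X).$$

Every new vertex is adjacent to a vertex of $X$, so $R$ has at most $(D+1)|V(X)|$ vertices, each of degree at most $D$. ∎

### 3.3 How to encode a Turing machine?

To keep the set of moments fixed, we fix the tile system and put the input of the machine into the rewards.

**Theorem 7 (no criterion).** *There are constants $K$ and $D$ such that no algorithm, given rationals $c_{pq}$, decides whether (4) holds for all graphs. The same is true for graphs of maximum degree at most $D$.*

*Proof.* Fix a Turing machine for which halting on the inputs $1^n$, $n\ge1$, is undecidable. We use the standard encoding of its runs by Wang tiles, that is, unit squares with colored sides [11, 21].

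The bottom row writes $1^n$ followed by blanks, and the tiles that write a 1 there are called *input tiles*. Each later row performs one step, idling once the machine has halted. The top row accepts only halted configurations. Special *border* colors surround the diagram. Every side also records whether the two perpendicular sides of its tile are borders.

A *box* is a tiled rectangle whose borders are exactly its outer sides. A *corner* is a tile with borders on the south and west. The tile set has these properties.

- **(W1)** Two tiles that match along a side agree on which of the two perpendicular directions have borders.
- **(W2)** Input tiles have a south border, and corners are input tiles. A tile matching the non-border west side of an input tile is an input tile.
- **(W3)** A box with exactly $n$ input tiles exists if and only if the machine halts on $1^n$. In that case there are such boxes of all large widths and heights, with matching opposite sides.

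**Adding rays.** Give each tile two bits $\xi$ and $\zeta$. Append $\xi$ to its non-border south and west colors, and $\zeta$ to its non-border north and east colors. Require $\zeta=0$ if the north or east side is a border. If the south side is a border, require $\xi=1$ exactly for input tiles.

Call a tile *lit* if $\xi=1$. From a lit tile without a west border, one step west and one step north cross no border and reach another lit tile. The boxes in (W3) extend to the new tiles by lighting the cells $(i,j)$ with $i,j\ge1$ and $i+j\le n+1$. So (W1)–(W3) still hold.

Let the base $Y$ be the torus grid on $\mathbb Z_4^2$. Every vertex gets all the Wang tiles, each listing the four unit squares at that vertex. This tile system does not depend on $n$. Given $n$, set

$$\rho:=(2n+1)[\text{input}]-2[\text{lit}]-(n^2-1)[\text{corner}],\qquad C:=2n\cdot5^{2n}+n^2+1.$$

**The halting case.** Take a box with $n$ input tiles whose side lengths are large multiples of 4, and glue its opposite sides. This is a perfect tiling with reward

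$$(2n+1)n-n(n+1)-(n^2-1)=1.$$

By Theorem 6(b), $f$ fails on a graph of maximum degree at most $D$.

**The non-halting case.** Let $X$ be a tiling with $\gamma$ gaps. We show that $\rho(X)\le C\gamma$. The moves $\mathsf N,\mathsf S,\mathsf E,\mathsf W$ are partial injections of $V(X)$. By (T3), they commute away from gaps.

Link each input vertex without a west border to its west neighbor, if it has one. By (W2), this divides the input vertices into paths and cycles, which we call *runs*. The west end of a path is a corner or has a gap, and every corner is the west end of a path. Let $i(v)\ge1$ be the position of $v$ from the west end of its run, with $i(v)=\infty$ on cycles.

The *ray* of an input vertex $v$ is $v,\mathsf{NW}v,(\mathsf{NW})^2v,\dots$, continued until a west border or a gap stops it. Let $\lambda(v)$ be its number of vertices. All of them are lit, and only the first has a south border. By injectivity, rays are disjoint and do not repeat vertices.

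Suppose no vertex within distance $2n$ of $v$ has a gap. For $k\le n$ we then have $(\mathsf{NW})^kv=\mathsf N^k\mathsf W^kv$. By (W1), this vertex has no west border when $k<i(v)-1$. So $\lambda(v)\ge\min(i(v),n+1)$.

At most $5^{2n}\gamma$ vertices fail this supposition, and each input vertex has $\lambda(v)\ge1$. Hence

$$\rho(X)\le2n\cdot5^{2n}\gamma+\sum_{v\text{ input}}\bigl(2n+1-2\min(i(v),n+1)\bigr)-(n^2-1)\cdot\#\text{corners}.$$

Along a path the summands are $2n-1,2n-3,\dots,1,-1,-1,\dots$. They total $n^2$ if the path has exactly $n$ vertices, and at most $n^2-1$ otherwise. Cycles contribute negatively. Paths that start at gaps contribute at most $n^2\gamma$ in total. It remains to show that at most $\gamma$ corners start a run of exactly $n$ vertices.

From a corner, walk east until a border or a gap. From each vertex visited, walk north until a border or a gap. These walks end, because the moves are injective and returning to the start would cross a border. Call the visited set the *territory* of the corner. Walking south to the first border and then west to the first border recovers the corner, so territories are disjoint.

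If a territory has no gap, then (T3) and (W1) show, row by row, that it forms a box. By (W2), the input tiles of this box are the run of its corner. By (W3), that run cannot have exactly $n$ vertices. So each corner that we are counting has a gap in its own territory.

Thus $\rho(X)\le C\gamma$, and $f$ is valid by Theorem 6(a).

The numbers $D$ and $|\mathcal L|$ do not depend on $n$. Expanding $f$ into monomials therefore gives an instance of (4) with a fixed $K$. ∎

Invalid bounds can be listed by searching for counterexamples. Theorem 7 therefore implies that the valid instances of (4) cannot be listed by any algorithm.

### 3.4 How to encode a subgroup test?

The counterexamples above can be enormous while violating the bound only by $\delta$, so they do not rule out approximating $\tau$. For that we use the theorem behind the refutation of the Aldous–Lyons conjecture.

A *subgroup test* can be written as a finite alphabet $S$, a finite set $\mathcal K$ of words in the free group on $S$, and a function $\operatorname{acc}\colon2^{\mathcal K}\to[0,1]\cap\mathbb Q$. Here $\operatorname{acc}$ is the acceptance probability averaged over the challenges of [4]. The *sofic value* of the test is

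$$\operatorname{val}:=\sup\ \frac1{|\Omega|}\sum_{x\in\Omega}\operatorname{acc}(\{w\in\mathcal K:xw=x\}),$$

where the supremum is over actions of the free group on nonempty finite sets $\Omega$. By [4, Section 7] and [5], *no algorithm, given a test and a rational $\eta>0$, computes $\operatorname{val}$ to within $\eta$.*

**Theorem 8 (no optimizer).** *No algorithm, given a graph $R$ and a rational $\eta>0$, computes $\tau(J_R)$ to within $\eta$.*

*Proof.* Fix a test and a rational threshold $\theta\in[0,1]$. We build a tile system whose rewards compare $\operatorname{val}$ with $\theta$.

**The tile system.** For each word $w=s_1^{e_1}\cdots s_l^{e_l}\in\mathcal K$, with $e_i=\pm1$, add new letters $a_{w,1},\dots,a_{w,l},b_w$ and the relators

$$a_{w,i}s_i^{-1}\quad(1\le i\le l),\qquad a_{w,1}^{e_1}\cdots a_{w,l}^{e_l}b_w^{-1}.$$

No relator repeats a letter. Start the base $Y$ with a vertex $o$ and one oriented 4-cycle through $o$ for each letter, these cycles being otherwise disjoint.

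Each relator traces a closed walk $o=y_0,y_1,y_2,\dots$ whose odd-indexed vertices are distinct. Add a *center* adjacent to those vertices. The center forms a 4-cycle, called a *sector*, with each triple $y_{2i-1},y_{2i},y_{2i+1}$, where indices are cyclic. The resulting graph $Y$ is bipartite.

We include all tiles that obey the following rules.

- Edges on the cycles of the letters $b_w$ have colors in $\{0,1,2,3\}$. Other edges have color 0.
- At a vertex other than $o$, the two edges of the cycle of $b_w$ have the same color. At $o$, they are both 0, or else distinct and nonzero.
- A tile lists the sectors through its vertex and those cycles of letters $b_w$ that it colors 0.

A tile at $o$ has reward $\operatorname{acc}(A)-\theta$, where $A$ is the set of $w$ for which it lists the cycle of $b_w$. All other tiles have reward 0.

**From actions to tilings.** Given an action on $\Omega$, extend it to the new letters so that the relators hold. For each point $x$ and letter $s$, join $x$ to $xs$ by a new path of length four over the cycle of $s$. Every lift of a relator is closed, and we give each lift its own center.

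Color the $b_w$-path from $x$ with 0 if $xw=x$. On each nontrivial cycle of the permutation $b_w$, use the colors 1, 2, and 3 so that consecutive paths differ. This is a perfect tiling on $|V(Y)||\Omega|$ vertices. If $\operatorname{val}>\theta+\eta$, some action gives it reward at least $\eta|\Omega|$.

**From tilings to actions.** Given a tiling $X$, let $\Omega$ be its set of vertices over $o$. Following the cycle of a letter defines a partial injection of $\Omega$. Extend those of the letters in $S$ to permutations.

Let $h=4\max_w|w|+9$, and suppose no vertex within distance $h$ of $x\in\Omega$ has a gap. Consider a lifted relator in this region. By (T3), its consecutive odd-indexed vertices share a center. Applying (T3) to the last sector shows that the lift closes. Hence the $b_w$-path from $x$ ends at $xw$.

If the tile on $x$ lists the cycle of $b_w$, this path returns to $x$ by (T3). Conversely, if it returns, the two colors at $x$ agree, so they are 0 and the cycle is listed. Thus the reward at $x$ is $\operatorname{acc}(\{w:xw=x\})-\theta$.

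At most $|V(Y)|^h\gamma(X)$ points fail the supposition, and at each the reward differs from this expression by at most 1. So $\operatorname{val}\le\theta$ implies $\rho(X)\le C\gamma(X)$, where $C:=|V(Y)|^h$.

**Using an algorithm for $\tau$.** Apply Theorem 6. If $\operatorname{val}\le\theta$, then $f$ is valid, so $\tau(J)\le\langle f,J\rangle$ for all tables $J$.

If $\operatorname{val}>\theta+\eta$, then part (b) gives a table $J=J_R/|R|$, supported on $\mathcal L$, with

$$\tau(J)-\langle f,J\rangle\ge\eta':=\frac{\delta\eta}{D(D+1)|V(Y)|}.$$

Choose a positive integer $M\ge2\sum_{\mathcal L}|f|/\eta'$, and round the entries of $J$ up to multiples of $1/M$. Since $\tau$ is monotone, the difference remains at least $\eta'/2$.

Only finitely many tables on $\mathcal L$ have entries in $\{0,1/M,\dots,1\}$, and each has a multiple realized by an explicit graph. An algorithm for $\tau$ could evaluate them all to within $\eta'/5$. It would thereby distinguish $\operatorname{val}\le\theta$ from $\operatorname{val}>\theta+\eta$, and it would terminate in the remaining case too. Running over a fine grid of thresholds would approximate $\operatorname{val}$ to any precision, which is impossible. ∎

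**Corollary 9 (no complete family).** *No algorithm lists valid computable functions $f_1,f_2,\dots$ such that $\inf_i\langle f_i,J_R\rangle=\tau(J_R)$ for every graph $R$.*

*Proof.* Such a list would approach $\tau(J_R)$ from above. Enumerating graphs approaches it from below. Running both until they are close would contradict Theorem 8. ∎

## 4 Beyond Linear Bounds

A pessimistic estimator that reads only $J$ must output at least $\operatorname{opt}(J)$. This quantity is computable by brute force, and it can be far below $\operatorname{lp}(J)$. We show that it is hard to recognize when this happens.

We use a theorem of Manurangsi [18]. *Assume the exponential time hypothesis (ETH). There is a constant $c_0$ such that no polynomial-time algorithm, given an $N$-vertex graph $G$ and $k\le N$, distinguishes the case that $G$ has a $k$-clique from the case that every $k$ vertices span at most $\epsilon\binom k2$ edges, where $\epsilon=N^{-1/(\log\log N)^{c_0}}$.*

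Our reduction turns one dense subgraph into many that cover a graph evenly. A related passage from densest subgraphs to partition problems appears in [7].

**Theorem 10 (hard to improve).** *Assume ETH. There is a constant $c$ such that no polynomial-time algorithm, given a graph $R$ whose table $J$ has $\operatorname{lp}(J)>0$, distinguishes*

$$\operatorname{opt}(J)\ge\frac{\operatorname{lp}(J)}3\qquad\text{from}\qquad\operatorname{opt}(J)\le\frac{\operatorname{lp}(J)}{|R|^{1/(\log\log|R|)^c}}.$$

*Proof.* Let $(G,k)$ be an instance as above. We may assume that $k\ge2$ and that $G$ has an edge. Greedily choose vectors $s_v$, one for each vertex of $G$, in a binary vector space $\Gamma$ of size $O(N^7)$, so that any eight or fewer are linearly independent.

Let $H$ be the bipartite graph on two copies of $\Gamma$ in which $a$ and $b$ are adjacent when $a+b=s_u+s_v$ for an edge $uv$ of $G$. Fix any set $Z$ of $k$ vertices of $G$. For each $a\in\Gamma$, add an *apex* adjacent to both copies of $a+s_v$ for all $v\in Z$. Every apex has degree $2k$, and every vertex of $H$ meets $k$ apexes.

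Finally, attach leaves so that the vertices of $H$ have the distinct degrees $2N^2+1,\dots,2N^2+2|\Gamma|$. This defines $R$, with $N\le|R|\le N^{O(1)}$. Its table $J$ does not depend on $Z$.

In any graph with table $J$, the vertices of large degree span a copy of $H$. There are $|\Gamma|$ apexes, all of whose neighbors lie in $H$. Every triangle consists of an apex and an edge of $H$.

Likewise, the only nonzero variables in (7) pair the degree $2k$ with an edge of $H$. The constraints between apexes and one side of $H$ give

$$\operatorname{lp}(J)\le6|\Gamma|k(2k-1).$$

Equality is attained by putting the value $k(2k-1)$ on each edge of a perfect matching of $H$.

**The clique case.** Taking $Z$ to be a clique puts every apex in $k(k-1)$ triangles. So

$$\frac{\operatorname{opt}(J)}{\operatorname{lp}(J)}\ge\frac{k-1}{2k-1}\ge\frac13.$$

**The sparse case.** By averaging, at most $16\epsilon k^2$ ordered adjacent pairs join any two sets of at most $2k$ vertices of $G$. Since $G$ has an edge, we also have $k\sqrt\epsilon\ge1$.

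Let $A$ and $B$ be sets of size at most $2k$ on opposite sides of $H$. Fix $a\in A$, and count the walks $a,b,a'$ with $b\in B$ and $a'\in A$. The two steps correspond to two edges of $G$.

If these edges are equal, there are at most $2k$ walks. If they are disjoint, then $a'$ determines their four endpoints by independence, so there are at most $6\cdot2k$ walks.

Otherwise they are $uv$ and $vw$, where

$$v\in B_u:=\{v\ne u:a+s_u+s_v\in B\},\qquad w\in A_u:=\{w\ne u:a+s_u+s_w\in A\}.$$

Each of these sets has size at most $2k$, and both $\sum_u|A_u|$ and $\sum_u|B_u|$ are at most $4k$. So the number of such walks is at most

$$\sum_u\min\bigl(|A_u||B_u|,\,16\epsilon k^2\bigr)\le4k\sqrt\epsilon\sum_u\sqrt{|A_u||B_u|}\le16k^2\sqrt\epsilon.$$

In total, at most $30k^2\sqrt\epsilon$ walks start at $a$. Summing over $a\in A$ bounds the sum of the squared degrees from $B$ into $A$ by $60k^3\sqrt\epsilon$. By Cauchy–Schwarz, at most $11k^2\epsilon^{1/4}$ edges join $A$ and $B$.

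Apply this to the neighborhood of each apex in any graph with table $J$. We obtain

$$\operatorname{opt}(J)\le11\epsilon^{1/4}\operatorname{lp}(J).$$

For large $N$, this gives the stated gap with $c=c_0+1$. ∎

In particular, assume ETH and take any polynomial-time pessimistic estimator that reads only $J$. On infinitely many tables it outputs at least $\operatorname{lp}(J)/3$, although $\operatorname{opt}(J)$ is smaller by an almost polynomial factor. Otherwise, comparing its output with $\operatorname{lp}(J)/3$ would separate the two cases.

## 5 Conclusions

For triangles in simple graphs, passing from claws to claw pairs changes what can be optimized. The best linear dexterous bound is a one-line formula. The best linear ambidextrous bound is within a factor of 4 of a small linear program, but it cannot be computed to arbitrary precision, and validity is undecidable even for a fixed set of moments. Under ETH, the additional information available to nonlinear bounds cannot be fully extracted in polynomial time.

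The precision that Theorem 8 rules out depends on the instance. We do not know whether some fixed ratio above 1 is already out of reach of every algorithm. Queries other than the triangle also remain to be studied.
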